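# A sharp dependence threshold for Fréchet variances of persistence diagrams in the bottleneck distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs and Rademacher compare Fréchet variances of persistence diagrams of $L^p$-$m$-approximable point clouds, assuming an implicit rate for the estimated mean. We determine how much dependence such a comparison tolerates for the bottleneck distance and Čech diagrams of feature dimension $1\le k\le d-1$ of finite clouds in $[0,1]^d$, $d\ge3$. If the Hausdorff approximation errors decay like $m^{-a}$, the critical exponent is $a^*=\max\{1,(d+2)/8\}$. Above it, the empirical Fréchet variance converges at rate $n^{-1/2}$, and it obeys a functional central limit theorem when the optimal loss is unique. Below it, we construct a single process with unique optimal loss for which this limit theorem fails. Moreover, for small tolerances no test for relevant differences attains the parametric rate uniformly, and we find the optimal rate up to logarithms. In particular, summable approximation errors do not suffice for $d\ge7$.

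*MSC2020:* Primary 62R40, 62G10; secondary 62C20, 60F17.

*Keywords:* bottleneck distance, Fréchet variance, $L^p$-$m$-approximable data, lower bounds, relevant differences.

---

We ask how much serial dependence a comparison of Fréchet variances of persistence diagrams can bear. Krebs and Rademacher [14] observe two time series $\mathcal X,\mathcal Y$ of point clouds and test
$$H_0:\ (\operatorname{Var}(\mathcal X)-\operatorname{Var}(\mathcal Y))^2\le\Delta\quad\text{vs.}\quad H_1:\ (\operatorname{Var}(\mathcal X)-\operatorname{Var}(\mathcal Y))^2>\Delta .$$
Their Assumption 1.1 requires summable $m$-approximation errors in the Hausdorff distance. Its part (4) adds an implicit rate, which makes the estimation of the Fréchet mean negligible. One might hope that summability implies this rate. One might even hope to relax summability, since errors $m^{-a}$ with $a>1/2$ give the parametric rate for any single bounded Lipschitz statistic.

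We answer both questions for the bottleneck distance, the endpoint $r=\infty$ of the metrics $W_r$ in [14]. In dimensions $3$ to $6$ the critical exponent is exactly $1$. From dimension $7$ on it is $(d+2)/8$. Independent data give the parametric rate in every dimension, so this curse of dimensionality is caused by dependence.

Limit theorems for Fréchet variances were obtained by Dubey and Müller [7] for independent data, and by Jiang, Zhu and Shao [12] for time series under high-level expansion conditions. Rico and Schötz [17] treat means of dependent data under upper curvature bounds. The lower bound of Hundrieser, Eltzner and Huckemann [11] concerns the mean near laws where it is not unique. The minimax results for diagrams in [2, 10] concern embeddings and intensity functions. Deb and Mukherjee [6] quantify a trade-off between entropy and mixing through upper bounds, and name minimax lower bounds and functional dependence as open directions. We know of no earlier dependence threshold for Fréchet variances.

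Our examples contain a slowly changing label, which moves one of $K$ bars by about $\delta$. The data lie at distance about $\eta$ from their mean, and the mean can react to each bar separately. The variance then contains a total variation distance on $K$ symbols, multiplied by $\eta\delta$. Only about $n\delta^{1/a}$ labels are available to estimate it.

Several ingredients are borrowed. The moment matching is that of Lepski, Nemirovski and Spokoiny [15], and the difficulty of estimating total variation is known from [13, 19]. Our staircase adapts Grinberg's counterexample to Sard's theorem [9]; Ferry [8] found distance functions with many critical values. Counting bars by approximation follows [3, 5], and Lemma 3.7 is a topological form of Toland duality [18].

As for notation, $|\cdot|$ is the Euclidean norm, $d_H$ the Hausdorff distance, $\|\cdot\|_p$ the $L^p$-norm of a random variable, and $[K]=\{1,\dots,K\}$. Constants $c,C$, and those in $\asymp$, depend only on $d,k,a$.

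Section 1 states the results. Section 2 provides a maximal inequality, and Section 3 contains the constructions and proofs.

## 1. Fréchet variances of dependent persistence diagrams

Fix $d\ge3$, $1\le k\le d-1$ and a coefficient field. A *cloud* is a finite nonempty subset of $[0,1]^d$. For a compact semialgebraic set $S$, let $\operatorname{PD}(S)$ be the degree-$k$ diagram of its closed Euclidean neighbourhoods $S^\rho$, $\rho\ge0$. For a cloud this is the Čech diagram.

A *diagram* is a countable multiset of *bars* $x=(b,e)$, $0\le b<e$, with bounded *heights* $(e-b)/2$. We write $\langle c,h\rangle=(c-h,c+h)$ and $\langle c,h\rangle^{+s}=\langle c,h+s\rangle$, so that
$$\|\langle c,h\rangle-\langle c',h'\rangle\|_\infty=|c-c'|+|h-h'| .$$
Matching a bar to the diagonal costs its height. We denote the bottleneck distance by $W$ and omit $\operatorname{PD}$ in its arguments. By stability [4],
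$$W(S,S')\le d_H(S,S').\tag{1.1}$$

Let $\mathcal X_t=\Phi(\xi_t,\xi_{t-1},\dots)$ be clouds, with $\Phi$ measurable and $(\xi_t)$ i.i.d. As in [14], $\mathcal X_t^{(m)}$ arises by replacing all $\xi_s$, $s\le t-m$, by $\xi_s^{(t)}$, where the sequences $\xi^{(t)}$ are independent copies of $\xi$. For $a>0$, let $\mathcal M_p(a)$ be the class of such processes with
$$\|d_H(\mathcal X_0,\mathcal X_0^{(m)})\|_p\le m^{-a}\qquad(m\ge1).$$
It contains all i.i.d. sequences. For $a>1$ its members are $L^p$-$m$-approximable.

For a cloud $P$ and a diagram $V$ put $f_V(P)=W^2(P,V)$. Define
$$\operatorname{Var}(\mathcal X)=\inf_V\mathbb E f_V(\mathcal X_0),\qquad \widehat{\operatorname{Var}}_n(\mathcal X)=\inf_V\frac1n\sum_{t=1}^nf_V(\mathcal X_t).$$
Finite diagrams suffice in both infima, because finite subdiagrams $V_N\uparrow V$ satisfy $\limsup_N f_{V_N}\le f_V$. The second infimum is attained: we may clip the endpoints at $\sqrt d$, delete the bars not matched to a sample bar, and use compactness. Let $\hat\mu_n$ be any measurable finite minimizer.

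Bottleneck means are often not unique, since short bars can be added at no cost. We therefore ask only for a unique optimal loss.

**Assumption 1.1.** There is a diagram $\mu$ such that $f_{V_j}(\mathcal X_0)\to f_\mu(\mathcal X_0)$ in probability whenever $\mathbb Ef_{V_j}(\mathcal X_0)\to\operatorname{Var}(\mathcal X)$.

Such a $\mu$ is a Fréchet mean. Finally, set
$$a^*=\max\Big\{1,\frac{d+2}8\Big\},\qquad \beta=\min\Big\{\frac12,\ \frac a{1+a},\ \frac{a(d+4)}{d+2+2ad}\Big\}.\tag{1.2}$$
Then $\beta<1/2$ if and only if $a<a^*$. For $d\le6$ the last entry of the minimum can be omitted.

### 1.1. A threshold for the empirical Fréchet variance

**Theorem 1.2.** *Let $a>a^*$ and let $\mathcal X\in\mathcal M_2(a)$ satisfy Assumption 1.1. Then*
$$\max_{j\le n}\frac1{\sqrt n}\Big|\sum_{t=1}^j(f_{\hat\mu_n}-f_\mu)(\mathcal X_t)\Big|\to0\quad\text{in probability}.\tag{1.3}$$
*Consequently, $n^{-1/2}\sum_{t\le ns}(f_{\hat\mu_n}(\mathcal X_t)-\operatorname{Var}(\mathcal X))$, $s\in[0,1]$, converges weakly to a Brownian motion with variance parameter $\sum_{t\in\mathbb Z}\operatorname{Cov}(f_\mu(\mathcal X_0),f_\mu(\mathcal X_t))$.*

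Property (1.3) is what the implicit rate provides in the proof of [14, Theorem 1.2]. It fails below the threshold.

**Theorem 1.3.** *Let $0<a<a^*$. There is $\mathcal X\in\mathcal M_\infty(a)$ satisfying Assumption 1.1 such that $n^{-1/2}\sum_{t\le n}(f_\mu(\mathcal X_t)-\operatorname{Var}(\mathcal X))$ is tight, but*
$$\sqrt n\,\big(\widehat{\operatorname{Var}}_n(\mathcal X)-\operatorname{Var}(\mathcal X)\big)\to-\infty\quad\text{in probability}.$$

For $d\ge7$ we may take $a>1$, and then this process is $L^p$-$m$-approximable for every $p\le\infty$. Independent data with the same marginal law satisfy Theorem 1.2.

### 1.2. A lower bound for all tests for relevant differences

Observe $n$ clouds from each of two independent processes $\mathcal X,\mathcal Y\in\mathcal M_p(a)$, and put $D=\operatorname{Var}(\mathcal X)-\operatorname{Var}(\mathcal Y)$. For a separation $\gamma>0$ let
$$\mathcal R_n(\gamma)=\inf_\phi\Big\{\sup_{|D|\le\sqrt\Delta}\mathbb P(\phi=1)+\sup_{|D|\ge\sqrt\Delta+\gamma}\mathbb P(\phi=0)\Big\},$$
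where $\phi$ ranges over all tests based on the observed clouds.

**Theorem 1.4.** *Let $a>0$ and $2\le p\le\infty$.*

*(i) There is $\Delta_0=\Delta_0(d,k)>0$ such that $\mathcal R_n(n^{-\beta}(\log n)^{-13})\to1$ for every fixed $\Delta\in(0,\Delta_0]$.*

*(ii) For $n\ge2$ and $\mathcal X\in\mathcal M_p(a)$,*
$$\mathbb E\big|\widehat{\operatorname{Var}}_n(\mathcal X)-\operatorname{Var}(\mathcal X)\big|\le Cn^{-\beta}(\log n)^3 .$$
*If $a>a^*$, the bound improves to $Cn^{-1/2}$.*

By (ii) and Markov's inequality, comparing the absolute empirical difference with $\sqrt\Delta+\gamma/2$ gives $\mathcal R_n(n^{-\beta}(\log n)^4)\to0$. Hence $\beta$ is the optimal exponent for $\Delta\le\Delta_0$.

**Remark 1.5.** For $a>2$, the variance bound for U-statistics in [14, Section 3.3] gives the rate $n^{-1/2}$ for the independent copy variance. So the two dispersion measures of [14] have different optimal rates when $2<a<(d+2)/8$.

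We make no claim for finite $r$, for $d=2$ or for $k=0$. At $a=a^*$ we obtain the rate only up to logarithms.

## 2. Mathematical background: a maximal inequality for approximable processes

For a class $\mathcal G$ of functions, let $H(\epsilon)$ be the logarithm of the least number of sets of sup-norm diameter at most $\epsilon$ that cover $\mathcal G$. The function $J(x)=\int_0^x\sqrt{1+H(\epsilon)}\,d\epsilon$ is concave. Write
$$\Omega_n(\mathcal G)=\max_{j\le n}\sup_{g\in\mathcal G}\frac1n\Big|\sum_{t=1}^j\big(g(\mathcal X_t)-\mathbb Eg(\mathcal X_0)\big)\Big| .$$
The next bound uses a standard telescoping argument, compare [16].

**Lemma 2.1.** *Let $\mathcal X\in\mathcal M_2(a)$. Let $\mathcal G$ consist of $L$-Lipschitz functions on the support of $\mathcal X_0$, bounded in absolute value by $F$. Put $F_1=F$ and $F_m=\min\{F,Lm^{-a}\}$ for $m\ge2$. Then*
$$\mathbb E\,\Omega_n(\mathcal G)\le C\sum_{m\in\{1,2,4,\dots\}}\min\big\{F_m,\ \sqrt{m/n}\,J(F_m)\big\}.$$

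*Proof.* Consider $N$ i.i.d. observations and a class whose envelope has $L^2$-norm at most $x$. The expected supremum of the absolute centred partial sums is at most $C\sqrt N J(x)$. This follows from symmetrization, Lévy's inequality and Dudley's entropy bound [20, Lemma 2.3.1, Proposition A.1.2, Corollary 2.2.8], and then Jensen's inequality for $J$.

Expand
$$g(\mathcal X_t)=g(\mathcal X_t^{(1)})+\sum_{m\in\{1,2,4,\dots\}}\big(g(\mathcal X_t^{(2m)})-g(\mathcal X_t^{(m)})\big).$$
The $\mathcal X_t^{(1)}$ are i.i.d. and contribute at most $C\min\{F,J(F)/\sqrt n\}$.

The $m$-th increment is centred, has entropy at most $H(\epsilon/2)$, and has an envelope of $L^2$-norm at most $2F_m$. It therefore contributes at most $2F_m$. It is also i.i.d. along each residue class modulo $2m$. If these classes have sizes $N_i$, then $\sum_i\sqrt{N_i}\le\sqrt{2mn}$, which gives the bound $C\sqrt{m/n}\,J(F_m)$. ∎

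## 3. Mathematical details

### 3.1. Two families of point clouds

Let $Q=[0,1]^{d-1}$. A *profile of width $\kappa$* is a continuous semialgebraic function $w:Q\to(0,\kappa^2]$ such that $w+|\cdot|^2$ is convex. Its diagram is that of $\rho\mapsto\tilde H_{k-1}(\{w\le\rho^2\})$, where $\tilde H_0(\emptyset)=0$.

**Lemma 3.1.** *Let $w_1,\dots,w_N$ be profiles whose widths have sum less than $1/2$. There is a compact semialgebraic $S\subseteq[0,1]^d$ such that $\operatorname{PD}(S)$ is the union of their diagrams. Two lists with the same widths yield sets with $d_H(S,S')\le\max_j\sup_Q|\sqrt{w_j}-\sqrt{w_j'}|$.*

*Proof.* Let $\kappa_j$ be the widths. Choose disjoint intervals $[y_j-\kappa_j,y_j+\kappa_j]\subset(0,1)$ and put
$$S=\{(z,y)\in Q\times[0,1]:\ (y-y_j)^2\ge w_j(z)\text{ for all }j\}.$$
Moving points vertically proves the Hausdorff bound.

Cut $S^\rho$ into closed pieces along the hyperplanes $y=y_j$. Each gap in $S$ is symmetric about its hyperplane. Hence each piece is the part of its slab within distance $\rho$ of a union of vertical segments, and these segments all cross one common horizontal level. Vertical motion retracts the piece onto a copy of $Q^\rho$ at that level, so it is contractible.

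Consecutive pieces meet in
$$E_j^\rho=\{z'\in\mathbb R^{d-1}:\ \min_{z\in Q}(|z'-z|^2+w_j(z))\le\rho^2\}.$$
All these sets are compact and semialgebraic, and the pieces form a chain. The Mayer–Vietoris sequence of the even and the odd pieces gives $H_k(S^\rho)\cong\bigoplus_j\tilde H_{k-1}(E_j^\rho)$, naturally in $\rho$. Now apply Lemma 3.7. ∎

**Lemma 3.2.** *For every sufficiently small $c_0>0$ the following holds.*

*(i) Let $0<\lambda\le c_0$. Any list of at most $c_0\lambda^{1-d}$ bars with endpoints in $[2\lambda,3\lambda]$ is the diagram of a profile $w$ of width $4\lambda$. Moving the endpoints within this interval by at most $\delta$ changes $\sqrt w$ by at most $\delta$.*

*(ii) There are $c_1>0$ and pairwise disjoint intervals $I_{ij}=\langle c_{ij},10\delta_i\rangle\subset[2.4c_0,2.6c_0]$, where $i\ge1$, $j\in[4^i]$ and $\delta_i=c_1i^{-6}4^{-i}$, with the following property. For each $l$, every subfamily of $(I_{ij})_{i\le l}$ is the diagram of a profile $w$ of width $4c_0$. Omitting $I_{ij}$ changes $\sqrt w$ by at most $20\delta_i$.*

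*Proof.* Let $\Sigma\subset\mathbb R^{d-1}$ be the origin if $k=1$, and a round $(k-1)$-sphere of radius $2$ about the origin if $k\ge2$. Put
$$\psi(z)=(1-\operatorname{dist}^2(z,\Sigma))_+^2,\qquad\chi(z)=(1-(|z|-3)_+^2)_+^2 .$$
Both functions are semialgebraic with Lipschitz gradient, and $\chi=1$ on the support of $\psi$. The *tubes* $\{\psi\ge s\}$, $0<s\le1$, deformation retract onto $\Sigma$.

*Part (i).* Let $(b_j,e_j)$ be the bars and let $\Lambda$ be a large constant. For small $c_0$ there are disjoint closed balls of radius $4\Lambda\lambda$ and centres $z_j$ in the interior of $Q$. Let $\chi_j,\psi_j$ be $\chi,\psi$ evaluated at $(z-z_j)/(\Lambda\lambda)$. Set
$$w=w_0+\sum_j\big[(e_j^2-w_0)\chi_j-(e_j^2-b_j^2)\psi_j\big],$$
where $w_0=\lambda^2$ if $k=1$ and $w_0=16\lambda^2$ if $k\ge2$.

For large $\Lambda$ the gradient of $w$ is $2$-Lipschitz. On the $j$-th ball, $w$ is a convex combination of $w_0,e_j^2,b_j^2$ with weights that do not depend on the bars. So $w$ is a profile, and the claim about $\sqrt w$ follows from the triangle inequality.

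If $k=1$, the set $\{w\le\rho^2\}$ is empty for $\rho<\lambda$. Afterwards it consists of the connected complement of some balls, and one isolated ball for each $j$ with $b_j\le\rho<e_j$. If $k\ge2$ and $\rho<4\lambda$, it is a disjoint union of tubes, for $b_j\le\rho<e_j$, and balls, for $\rho\ge e_j$. For $\rho\ge4\lambda$ it is $Q$. In both cases the diagram is as required.

*Part (ii).* Let $E_i$ be the set of integers in $[0,4^i)$ whose base-4 digits are $0$ or $1$. The map $(u,u')\mapsto j=u+2u'+1$ is a bijection from $E_i^2$ onto $[4^i]$. The gaps between consecutive elements of $E_i$ consist, for each $0\le s<i$, of $2^{i-1-s}$ gaps of size at most $4^s$. Their square roots thus sum to at most $i2^{i-1}$.

Put $\alpha_i=c\,i^{-6}4^{-i}$. We build a nondecreasing, piecewise quadratic $C^1$ function $g$ with $g(0)=0$, in stages $i=1,\dots,l$. Stage $i$ starts at the value $g_{i-1}$ reached so far. It climbs through plateaus of length $\sqrt{\alpha_i}$ with values $g_{i-1}+(u+1)\alpha_i$, $u\in E_i$. A rise of size $y$ uses length $3\sqrt y$ and has $|g''|\le4/9$.

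Stage $i$ has length at most $4i2^i\sqrt{\alpha_i}=4\sqrt c\,i^{-2}$, and the total rise is at most $2c$. For small $c$, all stages therefore fit into $[0,1]$. We continue $g$ as a constant and obtain
$$w_0(z):=(2.4c_0)^2+g(z_1)+2g(z_2)\le(2.6c_0)^2 .$$

On the box where $z_1,z_2$ lie in the plateaus $u,u'$ of stage $i$, the function $w_0$ has the constant value
$$e_{ij}^2:=(2.4c_0)^2+3g_{i-1}+(j+2)\alpha_i .$$
Each $e_{ij}$ exceeds $2.4c_0$ and all its lexicographic predecessors by at least $\alpha_i$. Take $c_1/c$ small. Then the intervals $I_{ij}=(b_{ij},e_{ij})$ with $b_{ij}=e_{ij}-20\delta_i$ are disjoint and lie above $2.4c_0$.

For each selected bar, subtract $(e_{ij}^2-b_{ij}^2)\,\psi(8(z-z_{ij})/\sqrt{\alpha_i})$ from $w_0$, where $z_{ij}$ is the centre of its box. This term is supported inside the box, has a $1$-Lipschitz gradient, and changes the square root by at most $20\delta_i$. The result $w$ is a profile.

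The set $\{w\le\rho^2\}$ is the disjoint union of $\{w_0\le\rho^2\}$ and one tube for each selected bar with $b_{ij}\le\rho<e_{ij}$. For $\rho\ge2.4c_0$ the former set is star-shaped about $0$, and it absorbs the tube at $\rho=e_{ij}$. This gives the diagram. ∎

Let $P_0$ be the vertex set of a regular $(k+1)$-simplex in the cube. Its diagram consists of one bar, of height $h_0>0$. Fix $c_0\le\min\{h_0/4,1/20\}$ as in Lemma 3.2. Fix a large integer $i_0$, call its positive multiples *levels*, and put $K_i=4^i$.

**Proposition 3.3.** *In each of the regimes*
$$\text{(I)}\quad\eta_i\asymp1,\ \ \delta_i\asymp i^{-6}K_i^{-1};\qquad\qquad\text{(II)}\quad\eta_i\asymp(i^2K_i)^{-1/d},\ \ \delta_i\asymp\eta_iK_i^{-1/2},$$
*there are clouds $A_{ij},B_{ij}$ and numbers $\eta_{ij}\le c_0$, for all levels $i$ and $j\in[K_i]$, such that $|\eta_{ij}-\eta_i|\le\delta_i/10$ and the following holds.*

*(a) $d_H(A_{ij},A_{ij'})\le50\delta_i$.*

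*(b) $W(A_{ij},B_{ij})\ge2\eta_{ij}$.*

*(c) There is one diagram $\mu$ with $W(A_{ij},\mu)=W(B_{ij},\mu)=\eta_{ij}$ for all $i,j$.*

*(d) For each level $l$ and each $T\subseteq[K_l]$ there is a diagram $V$ with*
$$W(A_{lj},V)\le\eta_{lj}+\delta_l\mathbb 1_T(j),\qquad W(B_{lj},V)\le\eta_{lj}-\delta_l\mathbb 1_T(j).$$
*For $i\ne l$, its distances to $A_{ij}$ and $B_{ij}$ are at most $\max\{\eta_{ij},2\delta_l\}$.*

*Proof.* We realize prescribed lists of bars by Lemmas 3.1 and 3.2. At level $i$, we then pass to a finite subset within Hausdorff distance $\epsilon_i=\delta_i/100$. By (1.1), the diagram of the resulting cloud consists of the *listed* bars, each moved by at most $\epsilon_i$, and *residual* bars of height at most $\epsilon_i$. For the lists below, property (a) follows from the perturbation bounds in the two lemmas.

In both regimes we select a point $x_{ij}$ of $\operatorname{PD}(A_{ij})$ or of the diagonal, and a bar $y_{ij}$ of $\operatorname{PD}(B_{ij})$. We put $2\eta_{ij}=\|x_{ij}-y_{ij}\|_\infty$, and let $\mu$ consist of the midpoints $\mu_{ij}$. The diagram $V=(v_{ij})$ arises by moving each $\mu_{lj}$, $j\in T$, a distance $\delta_l$ towards $y_{lj}$.

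For the cloud $A_{ij}$ or $B_{ij}$, we match $v_{ij}$ to $x_{ij}$ or $y_{ij}$, respectively. This pair obeys the bounds in (d), so it remains to prove (b) and to match the other bars. For $T=\emptyset$ the same matchings have cost at most $\eta_{ij}$, which together with (b) gives (c).

*Regime (I).* Take $I_{ij},\delta_i$ from Lemma 3.2(ii), and put $\eta=c_0/10$ and $\eta_i=\eta+5\delta_i$. The list for $A_{ij}$ contains all $I_{i'j'}$ of levels $i'\le i$, except $I_{ij}$. The list for $B_{ij}$ contains all of them, and also the long bar $\langle c_{ij},2\eta_i\rangle$. A second profile, from Lemma 3.2(i) with $\lambda=c_0$, realizes this bar.

Let $y_{ij}$ be the moved long bar, and let $x_{ij}$ be a nearest point to it in $\operatorname{PD}(A_{ij})$ or on the diagonal. Then (b) holds by definition.

By disjointness, every listed bar of $A_{ij}$ is at distance at least $2\eta_i+10\delta_i-2\epsilon_i$ from $y_{ij}$. The diagonal is at distance at most $2\eta_i+\epsilon_i$. So $x_{ij}$ is residual or diagonal. Since it is at least as close as the diagonal, its centre is within $\epsilon_i$ of the centre of $y_{ij}$. Hence $|\eta_{ij}-\eta_i|\le\epsilon_i$, and $v_{ij}$ is within $2\delta_i$ of $\langle c_{ij},\eta_i\rangle$.

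Match every other $v_{i'j'}$ with $i'\le i$ to the moved $I_{i'j'}$. This costs at most $\eta_{i'}-7\delta_{i'}<\eta$. Send the $v_{i'j'}$ with $i'>i$ to the diagonal, at cost at most $\eta+7\delta_{i'}\le\eta+\delta_i$. The unused bars of the cloud have height at most $11\delta_i$. All these costs are below $\eta_{ij}-\delta_i$.

*Regime (II).* Put $\lambda_i=(i^2K_i)^{-1/d}$, $\eta_i=\lambda_i/10$ and $\delta_i=2^{-i}\lambda_i/1000$. For large $i_0$, the scales $\lambda_i$ of consecutive levels differ by a factor of at least $100$. Now let $(I_{ij})_j$ be a $2^i\times2^i$ grid of spacing $100\delta_i$ in $[2.3\lambda_i,2.4\lambda_i]\times[2.6\lambda_i,2.7\lambda_i]$.

We proceed by induction on the level. Both lists contain all $\mu_{i'j'}$ with $i'<i$. In addition, they contain
$$I_{ij}\ \text{ and }\ I_{ij'}^{+10\delta_i}\ (j'\ne j)\quad\text{for }A_{ij},\qquad I_{ij}^{+2\eta_i}\ \text{ and }\ I_{ij'}^{+(2\eta_i-10\delta_i)}\ (j'\ne j)\quad\text{for }B_{ij}.$$
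The bars of level $i$ have endpoints in $[2\lambda_i,3\lambda_i]$. By Lemma 3.2(i), they require total width at most $C(K_i\lambda_i^d+\lambda_i)=C(i^{-2}+\lambda_i)$. For large $i_0$ these widths sum to less than $1/2$.

Let $x_{ij}$ and $y_{ij}$ be the moved versions of $I_{ij}$ and $I_{ij}^{+2\eta_i}$. Then $|\eta_{ij}-\eta_i|\le\epsilon_i$, and $v_{ij}$ is within $2\delta_i$ of $I_{ij}^{+\eta_i}$.

Suppose that $A_{ij}$ and $B_{ij}$ have a matching of cost less than $2\eta_{ij}$. The level-$i$ bars of $B_{ij}$ have height at least $3\eta_i-11\delta_i$. They cannot be matched to the diagonal, to residual bars or to earlier levels. The matching therefore induces a permutation $\sigma$ of $[K_i]$, from $B_{ij}$ to $A_{ij}$.

The cost bound shows that the birth of $I_{i\sigma(j')}$ exceeds that of $I_{ij'}$ by less than $21\delta_i$. By the grid spacing, it does not exceed it at all. Likewise, the death cannot decrease. Summing over $j'$ forces equality throughout, so $\sigma$ is the identity. Then $x_{ij}$ is matched to $y_{ij}$, a contradiction. This proves (b).

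For (d), match every other $v_{i'j'}$ with $i'\le i$ to the listed bar with the same index. For $i'=i$ this costs at most $\eta_i-7\delta_i$. For $i'<i$ it costs at most $\epsilon_i$, or at most $2\delta_l$ if $i'=l$ and $j'\in T$. Later levels and residual bars go to the diagonal, at cost at most $\eta_i/20$. ∎

### 3.2. Lower bounds

For a level $i$, put $M_i=\lfloor(50\delta_i)^{-1/a}\rfloor$ and let $q$ be a probability vector on $[K_i]$. At each time $t$, draw independently a fair coin, a uniform $U_t\in[0,1]$, a label $Z_t\sim q$ and a uniform label $Z_t'\in[K_i]$. Let $\tau_t$ maximize $U_s$ over $t-M_i<s\le t$. Define
$$\mathcal X_t^{i,q}=A_{i,Z_{\tau_t}}\ \text{ on heads},\qquad\mathcal X_t^{i,q}=B_{i,Z_t'}\ \text{ on tails}.$$
By Proposition 3.3(a), the $m$-approximation error is at most $50\delta_i\mathbb 1\{m<M_i\}\le m^{-a}$. So $\mathcal X^{i,q}\in\mathcal M_\infty(a)$.

The event $\tau_t\ne\tau_{t-1}$ requires the maximum of $U_{t-M_i},\dots,U_t$ to occur at an end. Hence $\mathcal T_n=\{\tau_1,\dots,\tau_n\}$ satisfies $\mathbb E\#\mathcal T_n\le1+2n/M_i$.

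Suppose $\beta<1/2$. Use regime (I) if $\beta=a/(1+a)$, and regime (II) otherwise. Let $l=l(n)$ be the first level with $K_lM_l\ge n\log n$. Then $K_lM_l\asymp n\log n$ and $l\asymp\log n$. Explicitly,
$$\text{(I)}\quad K_l^{1+1/a}\le Cn\log n,\qquad\eta_l\delta_l\asymp l^{-6}K_l^{-1};$$
$$\text{(II)}\quad K_l^{1+(d+2)/(2ad)}\le Cn\log n,\qquad\eta_l\delta_l\asymp l^{-4/d}K_l^{-(d+4)/(2d)}.$$
At level $l$ and for large $n$, we therefore have
$$\#\mathcal T_n=o_{\mathbb P}(K_l),\quad \eta_l\delta_l\ge cn^{-\beta}(\log n)^{-7},\quad\delta_l/\eta_l\le n^{-c},\quad n^c\le K_l\le n^2.\tag{3.1}$$

*Proof of Theorem 1.3.* The classes shrink as $a$ grows, so we may assume $1/2<a<a^*$. Run the processes $\mathcal X^{i,q}$ with uniform $q$, independently for all levels. At each time choose a level independently, with probabilities $\pi_i\propto i^{-2}$, and let $\mathcal X_t$ be the current cloud of that level. Then $\mathcal X\in\mathcal M_\infty(a)$.

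*Step 1.* The clouds $A_{ij}$ and $B_{ij}$ receive equal weight. By Proposition 3.3(b), their distances $u,u'$ to any diagram $V$ satisfy $u+u'\ge2\eta_{ij}$. Thus
$$u^2+u'^2-2\eta_{ij}^2\ge(u-\eta_{ij})^2+(u'-\eta_{ij})^2 .$$
With Proposition 3.3(c), this yields
$$\mathbb E(f_V-f_\mu)(\mathcal X_0)\ge\mathbb E\big(W(\mathcal X_0,V)-W(\mathcal X_0,\mu)\big)^2 .$$
So Assumption 1.1 holds. Since $a>1/2$, Lemma 2.1 for the single function $f_\mu$ gives the tightness.

*Step 2.* At level $l=l(n)$, put $T=[K_l]\setminus\{Z_s:s\in\mathcal T_n\}$ and take $V$ from Proposition 3.3(d). No observed $A_{lj}$ has $j\in T$. Hence $f_V\le f_\mu+4\delta_l^2$ at every observation. Moreover, $f_V\le f_\mu-\eta_l\delta_l$ at each $B_{lj}$ with $j\in T$.

Given $T$, the number of observations of the latter kind is binomial with parameters $n$ and $\pi_l\#T/(2K_l)$. By (3.1), with probability tending to one,
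$$\widehat{\operatorname{Var}}_n(\mathcal X)-\frac1n\sum_{t\le n}f_\mu(\mathcal X_t)\le-\frac{\pi_l\eta_l\delta_l}4+4\delta_l^2\le-cn^{-\beta}(\log n)^{-9}.$$
Since $\beta<1/2$, the theorem follows. ∎

*Proof of Theorem 1.4(i).* Put $\sqrt{\Delta_0}=h_0^2/8$. Consider i.i.d. clouds that equal $P_0$ with probability $s$ and a fixed singleton otherwise. Their variance is $s(1-s)h_0^2$: the triangle inequality gives the lower bound, and shrinking the bar of $P_0$ to height $sh_0$ attains it.

If $\beta=1/2$, take $\mathcal X$ constant and $\mathcal Y$ of this form. The variances $\sqrt\Delta$ and $\sqrt\Delta+n^{-1/2}(\log n)^{-13}$ correspond to a fixed $s\in(0,1/2)$ and to $s+o(n^{-1/2})$. These parameters are asymptotically indistinguishable.

Now let $\beta<1/2$. We work at level $l(n)$ and drop this index.

*Step 1. The variance measures total variation.* Put $\bar v=K^{-1}\sum_j\eta_j^2$ and $\operatorname{tv}(q)=\frac12\sum_j|q_j-1/K|$. We claim that, for large $n$,
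$$\bar v-60\,\eta\delta\operatorname{tv}(q)\le\operatorname{Var}(\mathcal X^{q})\le\bar v-\tfrac12\eta\delta\operatorname{tv}(q)+\delta^2.\tag{3.2}$$

Couple $Z\sim q$ with a uniform $Z'$ so that $\mathbb P(Z\ne Z')=\operatorname{tv}(q)$. By Proposition 3.3(a) and (b), every $V$ satisfies
$$\tfrac12\big(f_V(A_Z)+f_V(B_{Z'})\big)\ge\tfrac14W^2(A_Z,B_{Z'})\ge\big(\eta_{Z'}-25\delta\,\mathbb 1\{Z\ne Z'\}\big)^2 .$$
Taking expectations gives the lower bound.

For the upper bound, use Proposition 3.3(d) with $T=\{j:q_j<1/K\}$. The expected loss is at most
$$\bar v+\tfrac12\sum_j(q_j-1/K)\eta_j^2-\delta\sum_{j\in T}(1/K-q_j)\eta_j+\delta^2 .$$
Since $|\eta_j-\eta|\le\delta/10$, the two middle terms total at most $(\frac15-\frac9{10})\eta\delta\operatorname{tv}(q)$.

*Step 2. Two priors.* Let $L=\lceil\log n\rceil$ and $x=L^{-5}$. For polynomials $g$ of degree at most $L$ on $[-1,1]$, Markov's inequality $\sup|g'|\le L^2\sup|g|$, applied twice, gives
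$$\big|\tfrac12(g(x)+g(-x))-g(0)\big|\le L^4x^2\sup|g|=(x/L)\sup|g| .$$
By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu_+-\nu_-$ on $[-1,1]$ of total variation at most $x/L$.

Add a unit mass at $0$ to $\nu_+$, and add masses $1/2$ at $\pm x$ to $\nu_-$. The resulting measures have equal moments of orders $0,\dots,L$, and their mass lies in $[1,2]$. Normalize them to probability measures $\nu_0$ and $\nu_1$, respectively. Then
$$\int|\omega|\,d\nu_0\le x/L,\qquad\int|\omega|\,d\nu_1\ge x/2 .$$

Draw $\omega_1,\dots,\omega_{K/2}$ independently from $\nu_0$ or from $\nu_1$, and put
$$q_{2j-1}=(1+\omega_j)/K,\qquad q_{2j}=(1-\omega_j)/K .$$
Then $\operatorname{tv}(q)=K^{-1}\sum_j|\omega_j|$ has variance at most $1/K$. With probability tending to one, $\operatorname{tv}(q)\le x/L$ under the first prior and $\operatorname{tv}(q)\ge x/5$ under the second.

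Put $\gamma=x\eta\delta/30\ge cn^{-\beta}(\log n)^{-12}$. On these events and for large $n$, (3.1) and (3.2) give, respectively,
$$|\operatorname{Var}(\mathcal X^q)-\bar v|\le\gamma\qquad\text{and}\qquad\operatorname{Var}(\mathcal X^q)\le\bar v-2\gamma .$$
Under both priors, let $\mathcal Y$ be i.i.d. with variance $\bar v-\gamma+\sqrt\Delta\in[0,h_0^2/4]$. Then $|D|\le\sqrt\Delta$ on the first event and $|D|\ge\sqrt\Delta+\gamma$ on the second.

*Step 3. The mixtures are indistinguishable.* Condition on the coins, on $(U_t)$ and $(Z_t')$, and on the pair indices $\lceil Z_s/2\rceil$, $s\in\mathcal T_n$. The joint law of these variables does not depend on $\omega$.

The remaining information is the parity of each such $Z_s$. The mixture probability of a configuration of parities is a product, over the pairs, of integrals of $\prod_s(1\pm\omega)/2$. Here $s$ ranges over the occurrences of that pair. These integrals agree for $\nu_0$ and $\nu_1$ if no pair occurs more than $L$ times.

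The total variation distance between the two laws of the data is therefore at most
$$\mathbb P(\#\mathcal T_n>K)+K\binom KL\Big(\frac2K\Big)^L\le o(1)+\frac{K2^L}{L!}\to0 .$$
Together with Step 2, this proves $\mathcal R_n(\gamma)\to1$, and hence (i). ∎

### 3.3. Upper bounds

Embedding the cube as a face of $[0,1]^6$ changes neither the diagrams nor $a^*$ and $\beta$. So we assume $d\ge6$. Fix a power of two $R\ge\sqrt d$. All bars of clouds have endpoints in $[0,R/2]$.

A candidate mean need not be a Čech diagram. The first task is to remove its useless bars.

Consider dyadic squares $\square=[is,(i+1)s)\times[js,(j+1)s)\subseteq[0,R)^2$ with $i\le j$. Call $\square$ *high* if $j-i\ge5$, and *low* otherwise. Heights exceed $2s$ in a high square and are below $3s$ in a low one. A *Whitney square* is a maximal high square, and it has $j-i\le9$.

With $C_1$ from Lemma 3.8, put $N(\square)=\lceil C_1((j+1)s^2)^{-d/2}\rceil$. Then, for $\rho\ge s$,
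$$\text{a cloud has at most }N(\square)\text{ bars of height}>\rho\text{ within distance }\rho\text{ of }\square.\tag{3.3}$$
Indeed, such a bar has $e>2\rho$ and $e\ge js-\rho$. So $2e>(j+1)s$ and $e^2-b^2\ge(e-b)e>(j+1)s^2$.

Let $V$ be a finite diagram. A bar $v\in V\cap\square$ is *surrounded in $\square$* if each of the four closed quadrants at $v$ contains at least $N(\square)$ other bars of $V\cap\square$, counted with multiplicity.

**Lemma 3.4.** *Let $V'$ arise from $V$ by deleting a bar surrounded in a square $\square$ of side $s$, and let $P$ be a cloud. If $\square$ is high, then $W(P,V')\le W(P,V)$. If $\square$ is low, then $\max\{W(P,V'),3s\}=\max\{W(P,V),3s\}$.*

*Proof.* Put $\rho=\max\{W(P,V),s\}$ and take a matching of cost at most $\rho$. We show that $W(P,V')\le\rho$. This is clear unless the deleted bar $v$ is matched to a bar $x$ of height greater than $\rho$.

In that case, the square of side $2\rho$ centred at $x$ contains $v$. It thus contains the whole part of $\square$ in one quadrant at $v$. By (3.3), one of the other bars $v'$ in this quadrant is matched to the diagonal or to a bar of height at most $\rho$. Match $x$ to $v'$, and send the former partner of $v'$ to the diagonal.

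If $\square$ is high, then $W(P,V)\ge s$. Otherwise, more than $N(\square)$ bars of $V\cap\square$ would have partners of height greater than $s$, contrary to (3.3). If $\square$ is low, then $v$ can be restored and sent to the diagonal at cost below $3s$. Both claims follow. ∎

Call a finite diagram in $[0,R/2]^2$ *reduced* if no bar is surrounded in a Whitney square. Clipping endpoints at $R/2$ does not increase the distance to any cloud. Hence, by Lemma 3.4, for every finite $V$ there is a reduced $V'$ with $f_{V'}\le f_V$.

For $\eta\in\{R,R/2,R/4,\dots\}$, define
$$g_{\eta,V}=\min\{\max\{f_V,9\eta^2\},36\eta^2\}-9\eta^2,\qquad\mathcal G_\eta=\{g_{\eta,V}:V\text{ reduced}\}.$$
These functions are $12\eta$-Lipschitz and bounded by $27\eta^2$. For reduced $V$ we have $f_V=\sum_\eta g_{\eta,V}$.

**Lemma 3.5.** *For $8/(d+2)\le\theta\le1$ and $0<\epsilon\le\eta$, the entropy of $\mathcal G_\eta$ satisfies*
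$$1+H_\eta(36\eta\epsilon)\le C\,\eta^{2-\theta(d+2)/2}\,\epsilon^{\theta-2}\log(2R/\epsilon).$$

*Proof.* We may assume that $\epsilon$ is dyadic. Let $\mathcal Q$ consist of the Whitney squares of side at least $\eta$ and the low squares of side $\eta$. These squares cover all bars in $[0,R)^2$. By Lemma 3.4, we can delete surrounded bars from the low squares without changing $g_{\eta,V}$. So assume that no bar is surrounded in a square of $\mathcal Q$.

*Step 1.* Divide $\square\in\mathcal Q$ into $G^2$ cells of side $\epsilon$, where $G=s/\epsilon$. Write $N=N(\square)$ and $w=\lceil\sqrt N\rceil$. We claim that $V$ occupies at most $64G\sqrt N$ of these cells. This is trivial if $w>G$.

Otherwise, group the cells into $w\times w$ blocks, which form at most $4G/w$ north-east diagonals. Consider the bars with fewer than $N$ others in their north-east quadrant. On each diagonal, take the first block that contains such a bar. The later blocks lie in its quadrant, so together they contain fewer than $N$ bars. These bars thus occupy at most $(4G/w)(w^2+N)\le8Gw$ cells. Every bar is counted for one of the four directions, which proves the claim.

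The number of occupied cells in $\square$ is therefore at most $\min\{G^2,64G\sqrt N\}\le CG^{2-\theta}N^{\theta/2}$. For given $s$ and $j$ there are at most ten squares in $\mathcal Q$. The total number of occupied cells is thus at most
$$C\epsilon^{\theta-2}\sum_{s\ge\eta\text{ dyadic}}s^{2-\theta(d+2)/2}\sum_{j\ge0}(j+1)^{-\theta d/4}\le C\eta^{2-\theta(d+2)/2}\epsilon^{\theta-2}.\tag{3.4}$$
Here we used $\theta d/4\ge3/2$ and $2-\theta(d+2)/2\le-2$.

*Step 2.* By Lemma 3.8, a cloud has at most $M=\lceil C_1\epsilon^{-d}\rceil$ bars of height greater than $\epsilon$. Record the number of bars of $V$ in each cell, capped at $M+1$. The logarithm of the number of possible records is at most (3.4) times $C\log(2R/\epsilon)$.

Let $V$ and $V'$ have the same record. Delete the bars of height at most $\epsilon$ from $\operatorname{PD}(P)$. A matching of the rest with $V$ uses at most $M$ bars of each cell. It transfers to $V'$, cell by cell, at additional cost $\epsilon$. Indeed, if $V'$ has unused bars in a cell, then so has $V$.

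Consequently $|W(P,V)-W(P,V')|\le3\epsilon$, and $|g_{\eta,V}-g_{\eta,V'}|\le36\eta\epsilon$. ∎

**Proposition 3.6.** *Let $\mathcal F=\{f_V:V\text{ reduced}\}$, $\mathcal X\in\mathcal M_2(a)$ and $n\ge2$. Then $\mathbb E\,\Omega_n(\mathcal F)\le Cn^{-\beta}(\log n)^3$. If $a>a^*$, then $\mathbb E\,\Omega_n(\mathcal F)\le Cn^{-1/2}$.*

*Proof.* For dyadic $\eta$ and $m$, put $u=\min\{\eta,m^{-a}\}$, so that $m\le u^{-1/a}$. Let $J_\eta$ be the entropy integral of $\mathcal G_\eta$. Lemma 2.1 and concavity give
$$\mathbb E\,\Omega_n(\mathcal F)\le C\sum_{\eta,m}\min\big\{\eta u,\ \sqrt{m/n}\,J_\eta(\eta u)\big\}.\tag{3.5}$$
Integrating the bound of Lemma 3.5 yields
$$\sqrt m\,J_\eta(\eta u)\le C\eta^{2-\theta(d+2)/4}\,u^{(\theta-1/a)/2}\sqrt{\log(2R/u)}.\tag{3.6}$$

If $a>a^*$, take $\theta=8/(d+2)>1/a$. The power of $\eta$ vanishes, and $u\le(\eta m^{-a})^{1/2}$. Hence
$$\sum_{\eta,m}\sqrt m\,J_\eta(\eta u)\le C,\tag{3.7}$$
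which proves the second claim.

In general, take $\theta=\min\{1,(4+2/\beta)/(d+2)\}$. Bound the minimum in (3.5) by the geometric mean with weights $1-2\beta$ and $2\beta$. By (3.6), the result is at most
$$Cn^{-\beta}\,\eta^{1+2\beta-\beta\theta(d+2)/2}\,u^{1+\beta(\theta-2-1/a)}\sqrt{\log(2R/u)} .$$
The exponent of $\eta$ is nonnegative by the choice of $\theta$. For the two possible values of $\theta$, nonnegativity of the exponent of $u$ means
$$\beta\le\frac a{1+a}\qquad\text{and}\qquad\beta\le\frac{a(d+4)}{d+2+2ad},$$
respectively. Both hold by (1.2).

Thus each of the $O(\log^2n)$ terms with $u\ge1/n$ is at most $Cn^{-\beta}\sqrt{\log n}$. The remaining terms total at most $n^{-1/2}\sum_{\eta,m}\eta m^{-a/2}\le Cn^{-1/2}$. ∎

*Proof of Theorem 1.4(ii).* Both variances are infima over reduced diagrams, so they differ by at most $\Omega_n(\mathcal F)$. Since $\mathcal M_p(a)\subseteq\mathcal M_2(a)$, Proposition 3.6 applies. ∎

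*Proof of Theorem 1.2.* Choose a reduced $V_n$ with $f_{V_n}\le f_{\hat\mu_n}$. By minimality, equality holds at all observations. Let $e_n\ge0$ be the value of $\mathbb Ef_V(\mathcal X_0)-\operatorname{Var}(\mathcal X)$ at $V=V_n$. Then $e_n\le2\Omega_n(\mathcal F)\to0$ in probability.

*Step 1.* The support $\mathcal S$ of $\mathcal X_0$ is totally bounded in $d_H$, and the functions in $\mathcal F\cup\{f_\mu\}$ are uniformly Lipschitz. For reduced diagrams, the convergence in Assumption 1.1 is therefore uniform on $\mathcal S$. Put
$$\mathcal F_\rho=\{f-f_\mu:\ f\in\mathcal F,\ \sup\nolimits_{\mathcal S}|f-f_\mu|\le\rho\}.$$
For every $\rho>0$, it follows that $f_{V_n}-f_\mu\in\mathcal F_\rho$ with probability tending to one.

*Step 2.* Apply Lemma 2.1 to the corresponding differences $g_{\eta,V}-g_{\eta,\mu}$. On $\mathcal S$ they are $24\eta$-Lipschitz, are bounded by $\min\{\rho,27\eta^2\}$, and have entropy at most $H_\eta$. By (3.7) and dominated convergence,
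$$\sup_n\sqrt n\,\mathbb E\,\Omega_n(\mathcal F_\rho)\le C\sum_{\eta,m}\sqrt m\,J_\eta(\min\{\rho,\eta u\})\to0\qquad(\rho\to0).$$
Together with Step 1, this gives
$$\max_{j\le n}\Big|\sum_{t\le j}(f_{V_n}-f_\mu)(\mathcal X_t)-je_n\Big|=o_{\mathbb P}(\sqrt n).$$
For $j=n$ the sum is nonpositive. Hence $ne_n=o_{\mathbb P}(\sqrt n)$, and (1.3) follows.

Finally, $f_\mu(\mathcal X_t)$ is $L^2$-$m$-approximable because $a>1$. Centred $L^2$-$m$-approximable sequences satisfy Donsker's theorem with their long-run variance [1, Theorem A.1]. This proves the last assertion. ∎

### 3.4. Auxiliary results

**Lemma 3.7.** *Let $u$ be a continuous semialgebraic function on a convex polytope $E$, with $u+|\cdot|^2$ convex. For $s\ge1$, define $u_s(y)=\min_{z\in E}(s|y-z|^2+u(z))$ on the ambient space. The sublevel filtrations of $u$ and $u_s$ have isomorphic persistence modules, in reduced and in unreduced homology.*

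*Proof.* The compact semialgebraic set $\{(y,z):s|y-z|^2+u(z)\le\alpha\}$ projects onto $\{u_s\le\alpha\}$ and onto $\{u\le\alpha\}$. Both projections have convex fibres. By the Vietoris–Begle theorem, a continuous surjection of compact triangulable spaces with acyclic fibres induces isomorphisms in homology over a field. The projections commute with the inclusions as $\alpha$ grows. ∎

**Lemma 3.8.** *There is $C_1=C_1(d)$ such that, for all $\alpha>0$, every cloud $P$ has at most $C_1\alpha^{-d/2}$ bars $(b,e)$ with $e^2-b^2\ge\alpha$.*

*Proof.* We may assume $\alpha\le R^2$. For $z$ in the convex hull of $P$, let $u(z)$ be the minimum of $\sum_{x\in P}q_x|x-z|^2$ over probability vectors $q$ with barycentre $z$. Then $u\ge0$, the function $u+|\cdot|^2$ is convex and piecewise affine, and $u_1=\operatorname{dist}^2(\cdot,P)$. By Lemma 3.7, the degree-$k$ bars of $u_2$ are the pairs $(b^2,e^2)$.

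By strong convexity, the minimizer $z(y)$ in the definition of $u_2(y)$ is $2$-Lipschitz. So $\nabla u_2(y)=4(y-z(y))$ is $12$-Lipschitz. The set $\{u_2\le R^2\}$ lies in $[-2R,2R]^d$, so restricting $u_2$ to this cube retains all these bars.

Triangulate the cube with at most $C_1\alpha^{-d/2}$ simplices of diameter at most $\sqrt\alpha/5$. The piecewise linear interpolant differs from $u_2$ by at most $\alpha/4$, and it has no more bars than there are simplices. The bottleneck distance between the diagrams of two tame functions is at most their uniform distance [4]. Each bar of $u_2$ of length at least $\alpha$ is therefore matched to its own bar of the interpolant. ∎
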